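# MetaCut: Large Learning Rates and Bernstein Exponents Beyond One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein condition with exponent $\beta\le1$ is a standard source of fast rates in stochastic convex optimization, and MetaGrad adapts to it automatically. The condition remains meaningful up to $\beta=2$, but the rates obtained from MetaGrad stop improving at $1/T$. We determine the rates for the remaining exponents, up to logarithmic factors. A new method, MetaCut, reaches accuracy $\epsilon$ in dimension $d$ from $\tilde O(d+Bd\,\epsilon^{\beta-2})$ stochastic gradients, without knowing the Bernstein parameters $B$ and $\beta$. For $\beta=2$ it converges linearly, and needs only $O((1+B)\ln 2d)$ times as many gradients as an optimal method with exact gradients. This holds although most gradients may point the wrong way, and their variance is controlled in just one unknown direction. We prove nearly matching lower bounds. MetaCut allows learning rates exponentially larger than those of MetaGrad, which turns tilted exponential weights into a cutting-plane method that never discards a point.

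## 1 Introduction

Stochastic gradient methods minimize a convex risk $F(w)=\mathbb E[f(w)]$ over a convex domain $\mathcal U\subset\mathbb R^d$, using one gradient of each fresh loss $f$. In the worst case, the excess risk $\Delta(w)=F(w)-F(u^*)$ over the minimizer $u^*$ is of order $T^{-1/2}$ after $T$ gradients. Better rates are possible if the noise in the excess loss fades quickly enough near $u^*$, even when the losses have no curvature.

This is quantified by the *Bernstein condition* [3]. Van Erven and Koolen [1] impose it on the linearized excess loss $Y_w=(w-u^*)^\top\nabla f(w)$:
$$\mathbb E[Y_w^2]\le B\,(\mathbb E[Y_w])^\beta\qquad\text{for all }w\in\mathcal U.\tag{1}$$
Let $\mathcal U$ have diameter at most $D$, and let the gradients $g_t$ at the iterates $w_t$ have norm at most $G$. Their algorithm MetaGrad has regret
$$O\Big(\sqrt{V_T^u\,d\ln T}+DG\,d\ln T\Big),\qquad V_T^u=\sum_{t=1}^T\big((w_t-u)^\top g_t\big)^2,\tag{2}$$
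against every $u\in\mathcal U$. For $\beta\le1$, its average iterate therefore has expected excess risk $O\big((Bd\ln T/T)^{1/(2-\beta)}+DGd\ln T/T\big)$.

Nothing in (1) singles out $\beta=1$. Jensen's inequality excludes only $\beta>2$ (unless $F$ is constant near $u^*$), and every exponent in $(1,2]$ already occurs for the absolute loss. For these exponents the first term of the rate is smaller than $1/T$, and at $\beta=2$ it suggests linear convergence. The second term hides any such gain. It arises because MetaGrad uses no learning rate above $1/(5DG)$.

We therefore ask whether condition (1) alone lets a gradient method beat $1/T$, and at what cost in the dimension. We answer with a method called *MetaCut*. Theorem 6 below has the following consequence, in which $C$ is an absolute constant.

**Theorem 1.** *Suppose (1) holds with $\beta\in[0,2]$. Let $0<\epsilon\le DG$ and $\ell=\ln(2dDG/\epsilon)$. Given $T$ gradients, and no knowledge of $B$ or $\beta$, MetaCut returns $\hat w$ with $\mathbb E[\Delta(\hat w)]\le\epsilon$ whenever*
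$$T\ge C\,(1+B\epsilon^{\beta-2})\,d\,\ell^2 .$$
*If $\beta=2$, then a second version achieves $\Delta(\hat w)\le\epsilon$ with probability at least $1-\delta$ whenever*
$$T\ge C\,(1+B)\,d\ln(2d)\,\big(\ell+\ln\tfrac1\delta\big).$$

Thus the rate $(Bd/T)^{1/(2-\beta)}$ extends to all $\beta<2$, up to logarithms, and becomes exponential at $\beta=2$. No smoothness or growth condition is assumed, and $DG$ appears only in a logarithm. Theorem 2 shows that the dependence on $B$, $d$, $\epsilon$ and $\delta$ is nearly optimal.

The main difficulty is to keep the dependence on $d$ linear. One could average $n$ gradients at each point and pass the result to a cutting-plane method. At a point that is not yet $\epsilon$-optimal, Chebyshev's inequality bounds the probability of cutting off $u^*$ by $B\epsilon^{\beta-2}/n$. One such error is fatal and there are about $d\ell$ cuts, so this argument needs $B\epsilon^{\beta-2}d^2\ell^2$ gradients. A median of means cannot be taken in the relevant direction, because $w-u^*$ is unknown.

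MetaCut instead runs exponential weights on pairs of a learning rate and a parameter. It continues MetaGrad's quadratic surrogate loss linearly in both directions, so that $u^*$ can recover from a misleading gradient at any scale. It also replaces the limit $1/(5DG)$ by a limit on the standard deviation of each update under the current weights. We show that this new limit is reached in only $O(d\ell)$ rounds, whatever the gradients are.

**Related Work.** The Bernstein rates for MetaGrad in [1, 2, 4] concern $\beta\le1$. Later methods [5, 6] do not need to know $G$, but their bounds retain an additive term proportional to the range of the linearized losses. Cai et al. [8] obtain regret independent of $T$ in terms of the total negative part of the instantaneous regrets. Their bound resembles the linear case of our Theorem 4, but has an additive term of order $dDG$. Averaging the iterates under any of these bounds gives at best $1/T$.

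Faster rates are known under a Euclidean growth condition $\Delta(w)\ge b\|w-u^*\|^\kappa$ with $\kappa<2$ [9, 10], which implies (1) with $\beta=2/\kappa$. Those results are dimension-free, so they can be better than ours on well-conditioned problems. They depend polynomially on the conditioning, however, which (1) does not control: a linear change of coordinates preserves (1) and can make the conditioning arbitrarily bad.

With exact gradients, the centre-of-gravity method [11, 12] and its sampling implementation [13] need $O(d\ell)$ queries. The closest stochastic work is by Marsden et al. [14]. They observe that a cut only has to be accurate in the direction of the optimum. They ensure this by assuming light tails in every direction, or a bound on the total variance. Neither is available under (1).

Several of our ingredients are borrowed. Tilting by the learning rate comes from [1, 16]. The change of variables $(\eta,u)\mapsto(\eta,\eta u)$, which makes the surrogate jointly convex, is used by Yang et al. [6] and Asgari [7]. Paes Leme, Podimata and Schneider [15] play the mean of a log-concave density as a soft cutting-plane method, with learning rate $1/(3DG)$ and resulting rate $\ln T/T$. Scaling down large gradients is related to clipping [5, 17] and to Vaidya's shallow cuts [18], and the resulting weights resemble accuracy certificates [19]. Setting a truncation level on a separate sample is familiar from trimmed means [20].

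**Outline.** Section 2 fixes the model. Section 3 gives examples and lower bounds, Section 4 describes MetaCut, and Section 5 analyzes it. Detailed proofs are in the appendix.

## 2 Setup

Let $\mathcal U\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter at most $D$. Let $F:\mathcal U\to\mathbb R$ be convex with minimizer $u^*$.

> **Protocol 1: Stochastic optimization from first-order information**
>
> 1. Repeat $T$ times: query a point $w\in\mathcal U$ and receive a fresh random vector $g$, whose distribution depends only on $w$, with $\mathbb E[g]\in\partial F(w)$ and $\|g\|\le G$.
> 2. Output $\hat w\in\mathcal U$.

The main case is $g=\nabla f(w)$ for i.i.d. convex losses $f$. With $Y_w=(w-u^*)^\top g$, convexity gives $0\le\Delta(w)\le\mathbb E[Y_w]\le DG$.

Our upper bounds need slightly less than (1). We assume that for each $w$ there is a random variable $Z_w$, defined jointly with $g$, such that
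$$Z_w\le Y_w,\qquad \mu(w):=\mathbb E[Z_w]\ge\Delta(w),\qquad \operatorname{Var}(Z_w)\le B\mu(w)^\beta .\tag{3}$$
The choice $Z_w=Y_w$ covers (1). The choice $Z_w=f(w)-f(u^*)$ covers the usual Bernstein condition on the excess loss itself. Our lower bounds hold under (1).

Given points $w_t$ and vectors $g_t$, we write $r_t^u=(w_t-u)^\top g_t$.

## 3 Examples of Rates Beyond $1/T$

We give three settings with $\beta>1$, and then show that Theorem 1 leaves little room for improvement.

**Multiplicative Noise.** Let $F=\sum_ih_i$, where the $h_i$ are convex and share the minimizer $u^*$. A feasible system of linear inequalities is an example, with $h_i(w)=\max\{0,a_i^\top w-b_i\}$. Suppose we observe $g=\sum_i\xi_i\nabla h_i(w)$, where the $\xi_i$ are bounded, with mean $1$ and variance at most $B$. They may be dependent and negative. Each $(w-u^*)^\top\nabla h_i(w)$ is non-negative, so Minkowski's inequality gives $\operatorname{Var}(Y_w)\le B(\mathbb E Y_w)^2$. Hence (3) holds with $\beta=2$, however badly $F$ is conditioned. The case $B=0$ includes every fixed convex function.

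**Absolute Loss.** Let $f(w)=|X^\top w-y|$, where $\|X\|\le G$ and $y=X^\top u^*+\zeta$. Put $v=X^\top(w-u^*)$, so that $|Y_w|\le|v|$. Assume that $\mathbb E[v^2]\le\kappa(\mathbb E|v|)^2$ for all $w$.

If $\Pr(\zeta=0\mid X)\ge\frac12+\gamma$ and the other labels are arbitrary, then $\Delta(w)\ge2\gamma\,\mathbb E|v|$. So (1) holds with $\beta=2$ and $B=\kappa/(4\gamma^2)$.

Suppose instead that $\zeta$ is symmetric and independent of $X$, with $\Pr(|\zeta|\le s)\ge bs^a$ for $s\le DG$ and some $a\in(0,1)$. Then
$$\Delta(w)=\mathbb E\int_0^{|v|}\Pr(|\zeta|\le s)\,ds\ge\tfrac b2(\mathbb E|v|)^{1+a}.$$
So (1) holds with $\beta=2/(1+a)$, which ranges over $(1,2)$.

**Unregularized Hinge Loss.** Sample from a finite data set, let $\mathcal U$ be a polytope, and suppose the minimizer is unique. Then $F$ is piecewise linear, so $\Delta(w)\ge b\|w-u^*\|$ for some $b>0$. This gives (1) with $\beta=2$ and $B=(G/b)^2$.

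**Lower Bounds.** The following result is proved in Appendix A.

**Theorem 2.** *Let $B\ge2$ and $\beta\in(1,2]$. Consider a randomized method that uses $T$ gradients. Suppose it achieves $\Delta(\hat w)\le\epsilon$ with probability at least $1-\delta$ for all i.i.d. convex losses that satisfy (1) with $G=1$.*

*(a) Let $\mathcal U=[-1,1]^d$ and $\delta=1/4$, and let $\epsilon$ be sufficiently small in terms of $B$ and $\beta$. Then $T=\Omega(Bd\,\epsilon^{\beta-2})$ if $\beta<2$, and $T=\Omega(Bd\ln\frac1\epsilon)$ if $\beta=2$. The implied constants are absolute.*

*(b) Let $\mathcal U$ be the $d$-dimensional probability simplex, $\beta=2$ and $\epsilon\le1/(B(d+1))$. Then*
$$T\ge\frac{Bd}{4\ln(8d^2)}\,\ln\frac1{2(d+1)\delta}.$$

For $1<\beta<2$ the gap to Theorem 1 is a factor $\ell^2$. For $\beta=2$, constant confidence and small $\epsilon$, it is a factor $\ln(2d)$. Part (b) shows that $\ln(1/\delta)$ must be multiplied by nearly the dimension, so an additive cost of the form $d\ell+\ln(1/\delta)$ is impossible.

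## 4 MetaCut Algorithm

MetaCut has two levels. The *learner* is an online algorithm whose guarantee holds for arbitrary gradients. The *sampler* supplies it with averaged gradients and with a weight for each.

MetaGrad's surrogate loss for a learning rate $\eta$ and a parameter $u$ is $-x+x^2$ at $x=\eta r_t^u$, and is only evaluated for $|x|\le1/5$. We use $-\psi(x)$, where
$$\psi(x)=x-h(x),\qquad h(x)=\begin{cases}x^2&|x|\le\frac14,\\[2pt] \frac12|x|-\frac1{16}&|x|>\frac14.\end{cases}$$
The function $\psi$ is concave with slope in $[\frac12,\frac32]$, and $h(x)\le\min\{x^2,\frac12|x|\}$.

**Learner.** Given a largest learning rate $H$, the learner keeps a distribution $P_t$ on the convex body
$$\mathcal C=\{(\eta,\eta u):0\le\eta\le H,\ u\in\mathcal U\}\subset\mathbb R^{d+1}.$$
The quantity $\eta r_t^u$ is linear on $\mathcal C$, so every $P_t$ below is log-concave. With $c=1/150$, define
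$$\|g\|_t^2=\mathbb E_{P_t}\big[(\eta(w_t-u)^\top g)^2\big],\qquad \omega_t(g)=\min\{1,\ c/\|g\|_t\}.$$

> **Algorithm 1: MetaCut Learner**
>
> Input: $H>0$. Let $P_1$ be uniform on $\mathcal C$. For $t=1,2,\dots$:
>
> 1. Play $w_t=\mathbb E_{P_t}[\eta u]\,/\,\mathbb E_{P_t}[\eta]\in\mathcal U$.
> 2. Receive $g_t$ and a weight $\lambda_t\in[0,\omega_t(g_t)]$. The default is $\lambda_t=\omega_t(g_t)$.
> 3. Update $dP_{t+1}\propto e^{\psi(\lambda_t\eta r_t^u)}\,dP_t$.

We call round $t$ a *cut* if $\lambda_t\|g_t\|_t=c$.

**Sampler.** The default weight depends on the gradient that it multiplies, which can reverse the sign of the expected update. The sampler therefore fixes a ceiling $\theta_t$ on the weight, using independent *pilot* batches.

> **Algorithm 2: MetaCut Sampler**
>
> Input: $H$ and positive integers $K,L,n,q$, with $q$ odd. For $t=1,\dots,K$:
>
> 1. Get $w_t$ from the learner.
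> 2. Query $w_t$ to obtain $q+1$ independent averages $g_t^1,\dots,g_t^q,g_t$ of $n$ gradients each.
> 3. Let $\theta_t$ be the median of $\omega_t(g_t^1),\dots,\omega_t(g_t^q)$.
> 4. Give the learner $g_t$ and $\lambda_t=\min\{\theta_t,\omega_t(g_t)\}$.
>
> With $I=\{t:\theta_t=1\}$, output the average or a centre of $(w_t)_{t\in I}$.

A *centre* is a point that lies in $\operatorname{conv}\{w_t:t\in I\setminus J\}$ for every $J$ with $|J|\le L$. If $|I|>(d+1)L$, then any $d+1$ of these hulls intersect, so a centre exists by Helly's theorem. If the output is undefined, we return $w_1$.

**Run Time.** The sampler uses $(q+1)nK$ gradients. The learner needs only the first two moments of $P_t$, and Appendix F shows that estimates from polynomially many samples suffice. The averaging version therefore runs in polynomial time. We do not claim this for computing a centre. Outputting $w_t$ for a uniformly random $t\in I$ avoids that step, and adds at most $0.01/d$ to the failure probability in Theorem 6(b).

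## 5 Analysis

The analysis has three steps. First we show that there are few cuts and that, for a tiny number $\tau$, the *slack*
$$S_t=\tau-\sum_{s=1}^t\lambda_s\Big(r_s^{u^*}-\tfrac12|r_s^{u^*}|\Big)\tag{4}$$
is never negative. Next we show that a round with $\theta_t<1$ is often a cut, whereas a round with $\theta_t=1$ lowers the expected slack in proportion to its excess risk, up to a noise term. Together these facts force most rounds to have $\theta_t=1$ and small excess risk.

### 5.1 Learner

The Gaussian exp-concavity lemma of [1] uses the shape of a distribution to prove an inequality that fails for general distributions. We need a statement of this kind for all log-concave distributions, with a strict gain.

**Lemma 3 (Log-concave update).** *If $X$ is a real log-concave random variable with $\mathbb E[X^2]\le c^2$, then*
$$\mathbb E[e^{\psi(X)}]\le1+\mathbb E[X]-\tfrac14\mathbb E[X^2].$$

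The tilted average $w_t$ makes $X=\lambda_t\eta r_t^u$ centred under $P_t$. The total unnormalized weight therefore never grows, and each cut shrinks it by a constant factor. It cannot shrink much in total, because points near $\eta=0$ barely lose weight. Let $A=4/c^2$.

**Theorem 4 (Weighted regret bound).** *Run Algorithm 1 for $K$ rounds, on any vectors with $\|g_t\|\le G$ and any permitted weights. Let*
$$\Lambda=\tfrac32+(d+1)\ln(1+HDGK).$$
*Then at most $A\Lambda$ rounds are cuts. Moreover, for all $k\le K$, $u\in\mathcal U$ and $\eta\in(0,H]$,*
$$\sum_{t=1}^k\lambda_tr_t^u\le\sum_{t=1}^k\min\Big\{\eta(\lambda_tr_t^u)^2,\ \tfrac12\lambda_t|r_t^u|\Big\}+\frac\Lambda\eta .\tag{5}$$

With default weights, $\lambda_t=1$ outside the cuts, and each term of the minimum has a familiar consequence. For the first, take $\eta=\min\{H,\sqrt{\Lambda/V_K^u}\}$ and bound $\sum_t(1-\lambda_t)r_t^u\le\sqrt{A\Lambda V_K^u}$ by Cauchy–Schwarz. This gives
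$$\sum_{t=1}^Kr_t^u\le(2+\sqrt A)\sqrt{\Lambda V_K^u}+\Lambda/H,$$
which is (2) with an additive term that can be made arbitrarily small at logarithmic cost.

For the second, consider a fixed function, so that $r_t^{u^*}\ge\Delta(w_t)\ge0$. Every round that is not a cut then has $\Delta(w_t)\le2\Lambda/H$. This recovers the linear convergence of the centre-of-gravity method.

### 5.2 Sampler

Set $\tau=\Lambda/H$ in (4). Define the noise level
$$\epsilon_n=(144B/n)^{1/(2-\beta)}\quad\text{if }\beta<2.$$
If $\beta=2$, we require $n\ge144B$ and set $\epsilon_n=0$. In both cases
$$\sqrt{B\mu^\beta/n}\le(\mu+\epsilon_n)/12\qquad\text{for all }\mu\ge0.\tag{6}$$

Let $\mathcal F_{t-1}$ be the history before round $t$, and let $\mathcal G_t$ also contain the pilots of round $t$. Call round $t$ *reliable* if
$$\Pr\big(\omega_t(g_t)\ge\theta_t\mid\mathcal G_t\big)\ge\tfrac14\quad\text{and}\quad\Pr\big(\omega_t(g_t)\le\theta_t\mid\mathcal G_t\big)\ge\tfrac14 .$$
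This event belongs to $\mathcal G_t$.

**Lemma 5 (Pilots control the bias).** *Under condition (3), Algorithm 2 satisfies the following.*

*(a) Given $\mathcal F_{t-1}$, round $t$ is unreliable with probability at most $p=2e^{-q/8}$.*

*(b) In a reliable round, $\mathbb E[S_t\mid\mathcal G_t]\le S_{t-1}-\theta_t(\mu(w_t)-\epsilon_n)/16$.*

*(c) In every round, $0\le S_t\le4S_{t-1}$.*

*(d) The number $M$ of reliable rounds with $\theta_t<1$ satisfies $\Pr(M\ge K/4)\le2^{A\Lambda}(7/8)^{K/4}$.*

Part (b) asks only that an averaged gradient be helpful in expectation. No union bound over the signs of the $r_t^{u^*}$ is needed, and this is what saves the factor $d$.

### 5.3 Composition

**Parameters.** For a positive integer $L\ge\ln(d+1)$, take
$$H=e^L/(DG),\qquad K=C_0(d+1)L.\tag{7}$$
Since $K\le C_0e^{2L}$, we have $L\le\Lambda\le(4+\ln2C_0)(d+1)L$. We fix the integer $C_0$ to be an absolute constant large enough that $K\ge60A\Lambda$.

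**Theorem 6 (MetaCut risk bound).** *Assume (3), and run Algorithm 2 with the parameters (7).*

*(a) If $q\ge8(L+\ln2K)$, then the average $\hat w$ satisfies*
$$\mathbb E[\Delta(\hat w)]\le2\epsilon_n+3DGe^{-L}.$$

*(b) If $\beta=2$, $n\ge144B$ and $q\ge8\ln(24C_0(d+1))$, then with probability at least $1-3e^{-L/4}$ a centre exists, and every centre $\hat w$ satisfies*
$$\Delta(\hat w)\le KDGe^{-L/2}.$$

To obtain Theorem 1, take the smallest permitted odd $q$ and $n=\lfloor T/((q+1)K)\rfloor$. In (a), use $L=\lceil\ln(6(d+1)DG/\epsilon)\rceil$. Then $(q+1)K=O(d\ell^2)$, and $\epsilon_n\le\epsilon/4$ once $n\ge2304B\epsilon^{\beta-2}$. In (b), use $L=\lceil4\ln(4C_0(d+1)DG/(\epsilon\delta))\rceil$ and the inequality $L\le4e^{L/4}$. Here $q=O(\ln2d)$. Neither tuning involves $B$ or $\beta$.

## 6 Discussion and Future Work

The Bernstein condition determines the gradient complexity for $1<\beta\le2$ up to logarithms, and its endpoint $\beta=2$ leads to cutting-plane rates. We do not know whether the factor $\ln(2d)$ at that endpoint is necessary, or whether the logarithms for $\beta<2$ can be removed.

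MetaCut is not yet a practical replacement for MetaGrad. Its constants are large, sampling costs much more than a rank-one matrix update, and we do not recover MetaGrad's dimension-free worst-case bound. Also, the adversarial bound is for the learner alone, while the stochastic rates use the sampler. It would be interesting to obtain both from one sequence of iterates, in $O(d^2)$ time per gradient.

## A Lower Bounds (Proof of Theorem 2)

### A.1 Accuracy

We use the bounded-error lower bound for the box from [23]. There are absolute constants $c_0>0$ and $\epsilon_0\in(0,1)$ such that, for every $d$ and $\epsilon'\le\epsilon_0$, the following holds. There is a family of convex functions $\varphi$ on $[-1,1]^d$, with an exact oracle returning subgradients of $\ell_1$-norm at most $1$, on which any randomized method needs $c_0d\ln(1/\epsilon')$ calls to find an $\epsilon'$-minimizer with probability $1/2$.

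Let $f=(a/\pi)\varphi$ with probability $\pi$, and $f=0$ otherwise, where $\pi=(2a)^{2-\beta}/B$. Then $F=a\varphi$. Since $y=(w-u^*)^\top\nabla\varphi(w)\in[0,2]$,
$$\mathbb E[Y_w^2]=(ay)^2/\pi\le B(ay)^\beta=B(\mathbb E Y_w)^\beta .$$
This is a valid instance with $G=1$ provided that $a\le\pi\le1$.

A method using $T$ stochastic gradients can be simulated with a binomial number of calls to $\varphi$. This number exceeds $4\pi T$ with probability at most $1/4$. Aborting in that case leaves success probability $1/2$. Hence
$$4\pi T\ge c_0d\ln(a/\epsilon)\qquad\text{if }\epsilon/a\le\epsilon_0 .$$
For $\beta<2$, take $a=\epsilon/\epsilon_0$. Then $a\le\pi\le1$ for small $\epsilon$, because $0<2-\beta<1$. For $\beta=2$, take $a=\pi=1/B$. Both claims follow. ∎

### A.2 Confidence

On the simplex with vertices $e_0,\dots,e_d$, let $\varphi(w)=\max_iw_i$ and $\varphi_j(w)=\max_{i\ne j}w_i$. For each function the oracle returns $e_i$, where $i$ is the smallest maximizing index. Thus $\varphi$ and $\varphi_j$ give the same answer unless $\varphi$ gives $e_j$.

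Put $\pi=2/B$ and $\rho=1/(8d^2)$. In instance $j$, the loss is $0$ with probability $1-\pi$, is $\varphi$ with probability $\pi\rho$, and is $\varphi_j$ otherwise. Write $y=\varphi_j(w)$, so that $1-w_j\le dy$. Then
$$F(w)-F(e_j)\ge\pi\big((1-\rho)y-\rho dy\big)\ge\tfrac34\pi y .$$
So $u^*=e_j$ and $\mathbb E[Y_w]\ge\frac34\pi y$. For a non-zero loss, $Y_w=y$ unless the answer is $e_j$, in which case $|Y_w|\le dy$. Therefore
$$\mathbb E[Y_w^2]\le\pi y^2(1+\rho d^2)=\tfrac98\pi y^2\le B(\mathbb E Y_w)^2 .$$
For $j\ne j'$ we have $\max\{\varphi_j,\varphi_{j'}\}=\varphi\ge1/(d+1)$. Any point is therefore $\epsilon$-optimal for at most one instance.

Fix the method's internal randomness and the set of queries with a non-zero loss. With probability at least $1/2$, this set has size at most $2\pi T$. Consider the run in which all these losses equal $\varphi$. Its output fails on at least $d$ instances. For one of them, say $j$, the answer $e_j$ occurs at most $2\pi T/d$ times.

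In instance $j$ the same run occurs whenever $\varphi$ is drawn at those queries, which has probability at least $\rho^{2\pi T/d}$. Summing the failure probabilities of all instances gives $(d+1)\delta\ge\frac12\rho^{2\pi T/d}$, which rearranges to the claim. ∎

## B Log-concave Update (Proof of Lemma 3)

The function $\phi=e^\psi$ is continuously differentiable and piecewise smooth, with $\phi(0)=\phi'(0)=1$. We claim that $\phi''(x)\le-1+12|x|e^{|x|/2}$ for $x\ne\pm\frac14$. There are four cases.

- For $0\le x<\frac14$, we have $\phi''(x)=((1-2x)^2-2)e^{x-x^2}\le-1$.
- For $-\frac14<x<0$, put $a=|x|+x^2\le\frac54|x|$. Then $\phi''(x)=(4a-1)e^{-a}\le-1+5a$.
- For $x<-\frac14$, we have $\phi''(x)\le\frac94e^{-5/16}<2$.
- For $x>\frac14$, we have $\phi''(x)=\frac14e^{1/16+x/2}\le-1+3e^{x/2}$.

Integrating twice gives
$$\phi(x)\le1+x-\tfrac12x^2+2|x|^3e^{|x|/2}.$$
Let $\sigma^2=\mathbb E[X^2]$, which we may assume is positive. A log-concave random variable satisfies
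$$\Pr(|X|>s\sigma)\le e^{1-s}\qquad\text{for all }s\ge0\tag{8}$$
by [21, Lemma 5.17]. Integration by parts then yields
$$\mathbb E\big[|X|^3e^{|X|/2}\big]\le e\int_0^\infty(\sigma s)^3e^{\sigma s/2-s}\,ds=\frac{6e\,\sigma^3}{(1-\sigma/2)^4}\le17\sigma^3 .$$
Since $34\sigma\le34/150<1/4$, the lemma follows. ∎

## C Weighted Regret Bound (Proof of Theorem 4)

For $z=(\eta,\eta u)\in\mathcal C$, define
$$x_t(z)=\eta r_t^u,\qquad Q_k(z)=\sum_{t\le k}\psi(\lambda_tx_t(z)),\qquad\Phi_k=\mathbb E_{P_1}\big[e^{Q_k}\big].$$
Under $P_t$, the variable $\lambda_tx_t$ is a linear image of a log-concave vector, so it is log-concave. Its mean is zero by the definition of $w_t$. Its second moment is $\lambda_t^2\|g_t\|_t^2\le c^2$. Lemma 3 gives
$$\Phi_t/\Phi_{t-1}=\mathbb E_{P_t}\big[e^{\psi(\lambda_tx_t)}\big]\le\exp\big(-\tfrac14\lambda_t^2\|g_t\|_t^2\big).\tag{9}$$

For a lower bound on $\Phi_k$, fix $z\in\mathcal C$ and let $\rho=1/(1+HDGK)$. The set $(1-\rho)z+\rho\,\mathcal C\subseteq\mathcal C$ has prior mass $\rho^{d+1}$. As $u$ varies, $r_t^u$ ranges over an interval that contains $0$ and has length at most $DG$. So $x_t$ ranges over an interval of length at most $HDG$ on $\mathcal C$. Since $\psi$ is $\frac32$-Lipschitz and $\lambda_t\le1$, we have $Q_k\ge Q_k(z)-\frac32$ on the smaller set. Thus $\ln\Phi_k\ge Q_k(z)-\Lambda$.

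Combining this with (9) and $\Phi_0=1$ gives
$$Q_k(z)+\tfrac14\sum_{t\le k}\lambda_t^2\|g_t\|_t^2\le\Lambda .$$
At $z=0$, this bounds the number of cuts by $4\Lambda/c^2$. For general $z$, drop the sum, use $h(x)\le\min\{x^2,\frac12|x|\}$ and divide by $\eta$ to get (5). ∎

## D Pilots (Proof of Lemma 5)

**(a)** Condition on $\mathcal F_{t-1}$. The pilot values are independent copies of $W=\omega_t(g_t)$. The set $E=\{a:\Pr(W\ge a)<\frac14\}$ is an upper half-line, and $\Pr(W\in E)\le\frac14$. The median lies in $E$ only if at least half of the pilot values do. By Hoeffding's inequality this has probability at most $e^{-q/8}$. The other requirement for reliability is symmetric.

**(b)** Condition on $\mathcal G_t$. Write $\mu=\mu(w_t)\ge0$, and let $\bar Z$ be the average of the $n$ copies of $Z_{w_t}$ that belong to $g_t$. Then $\bar Z\le r_t^{u^*}$. The function $\chi(x)=x-\frac12|x|$ is increasing and $\frac32$-Lipschitz, and $\lambda_t\le\theta_t$. Hence
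$$S_{t-1}-S_t=\lambda_t\chi(r_t^{u^*})\ge\tfrac12\lambda_t\mu-\tfrac32\theta_t(\mu-\bar Z)_+ .$$
In a reliable round, $\lambda_t=\theta_t$ with probability at least $1/4$. By (3) and (6),
$$\mathbb E(\mu-\bar Z)_+=\tfrac12\mathbb E|\bar Z-\mu|\le(\mu+\epsilon_n)/24 .$$
The expected decrease is therefore at least $\theta_t\mu/8-\theta_t(\mu+\epsilon_n)/16$, as claimed.

**(c)** Inequality (5) with $\eta=H$ gives $S_t\ge0$. If $r_t^{u^*}\ge0$, then $S_t\le S_{t-1}$. Otherwise, apply (5) to the same history with $g_t$ replaced by $-g_t$. The weight $\lambda_t$ is still permitted, because $\omega_t$ is even. This gives $\frac12\lambda_t|r_t^{u^*}|\le S_{t-1}$, so
$$S_t=S_{t-1}+\tfrac32\lambda_t|r_t^{u^*}|\le4S_{t-1}.$$

**(d)** In a reliable round with $\theta_t<1$, we have $\omega_t(g_t)\le\theta_t<1$ with conditional probability at least $1/4$. In that case $\lambda_t=c/\|g_t\|_t$, so the round is a cut. If $N$ is the total number of cuts, conditioning round by round gives $\mathbb E[(8/7)^M2^{-N}]\le1$. Since $N\le A\Lambda$ always, Markov's inequality completes the proof. ∎

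## E Composition (Proof of Theorem 6)

We have $\ln(8/7)>2/15$ and $K\ge60A\Lambda$. Lemma 5(d) therefore gives
$$\Pr(M\ge K/4)\le e^{-A\Lambda}\le e^{-L}.\tag{10}$$

**(a)** Let $\nu$ be the first unreliable round, or $K+1$ if there is none. The event $\{t<\nu\}$ belongs to $\mathcal G_t$. Summing Lemma 5(b) over these rounds, and using $S_0=\tau$ and $S_{\nu-1}\ge0$, gives
$$\mathbb E\sum_{t<\nu}\theta_t\,\mu(w_t)\le16\tau+K\epsilon_n .$$
The choice of $q$ ensures $Kp\le e^{-L}$. By (10), with probability at least $1-2e^{-L}$ we have both $\nu=K+1$ and $|I|\ge K/2$. On this event, convexity and $\mu\ge\Delta\ge0$ give
$$\Delta(\hat w)\le\frac2K\sum_{t<\nu}\theta_t\,\mu(w_t).$$
Off this event, $\Delta(\hat w)\le DG$. Hence
$$\mathbb E[\Delta(\hat w)]\le2\epsilon_n+32\tau/K+2DGe^{-L}.$$
The claim follows from $\tau=\Lambda DGe^{-L}$ and $32\Lambda\le K$.

**(b)** Now $\epsilon_n=0$, and the choice of $q$ ensures $3pK\le L/4$. Lemma 5(a)–(c) gives
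$$\mathbb E[S_t\mid\mathcal F_{t-1}]\le(1+3p)S_{t-1}.$$
So $S_t/(1+3p)^t$ is a non-negative supermartingale. By Ville's inequality, $\max_{t\le K}S_t\le\tau e^{L/2}$ with probability at least $1-e^{-L/4}$.

In a reliable round $t\in I$, Lemma 5(b) and (c) give $0\le\mathbb E[S_t\mid\mathcal G_t]\le S_{t-1}-\mu(w_t)/16$. On the event above, all such rounds therefore satisfy
$$\Delta(w_t)\le16\tau e^{L/2}\le KDGe^{-L/2}.\tag{11}$$

Let $J$ be the set of unreliable rounds. Then $\mathbb E[4^{|J|}]\le(1+3p)^K\le e^{L/4}$, so $\Pr(|J|>L)\le e^{-L}$. Together with (10), we find that with probability at least $1-3e^{-L/4}$, inequality (11) holds for all $t\in I\setminus J$, we have $|J|\le L$, and
$$|I|\ge\tfrac34K-L\ge K/2>(d+1)L .$$
A centre then exists. It lies in the convex hull of points satisfying (11), so it satisfies the same bound.

On the same event, a uniformly random $t\in I$ lies in $J$ with probability at most $2L/K\le0.01/d$. This justifies the remark at the end of Section 4. ∎

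## F Estimated Moments

Suppose $\mathcal U$ is given by a membership oracle and a ball of radius $r_0$ that it contains. Each $P_t$ is log-concave with an explicit unnormalized density. By [22], it can be sampled to total variation error $\delta'$ in time polynomial in $d$, $K$, $L$, $\ln(D/r_0)$ and $\ln(1/\delta')$.

Let $\hat{\mathbb E}$ denote the average over $m$ independent samples from $P_t$. For $m$ polynomial in $d$, $K$ and $\ln(1/\delta')$, with probability at least $1-\delta'$ every linear function $x$ on $\mathbb R^{d+1}$ satisfies
$$|\hat{\mathbb E}x-\mathbb E_{P_t}x|\le\sqrt{\mathbb E_{P_t}[x^2]/(2K)},\qquad\tfrac14\mathbb E_{P_t}[x^2]\le\hat{\mathbb E}[x^2]\le4\,\mathbb E_{P_t}[x^2].\tag{12}$$
To see this, choose coordinates in which $\mathbb E_{P_t}[zz^\top]$ is the identity and truncate each coordinate using (8). Then apply Hoeffding's inequality to each entry of the empirical mean and second-moment matrix.

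Now use $w_t=\hat{\mathbb E}[\eta u]/\hat{\mathbb E}[\eta]$ and $\|g\|_t^2=4\,\hat{\mathbb E}[(\eta(w_t-u)^\top g)^2]$ in both algorithms. For any $g_t$ and any permitted weight, $X=\lambda_t\eta r_t^u$ has empirical mean zero. Write $\sigma^2=\mathbb E_{P_t}[X^2]$. Under (12) we have $\sigma\le c$, and $\sigma\ge c/4$ in a cut. Lemma 3 replaces (9) by
$$\Phi_t/\Phi_{t-1}\le1+\frac\sigma{\sqrt{2K}}-\frac{\sigma^2}4\le\exp\Big(\frac1K-\frac{\sigma^2}8\Big).$$
So Theorem 4 holds with $\Lambda+1$ and $32A$ in place of $\Lambda$ and $A$.

Consider an idealized run that samples exactly and switches to exact moments in any round where (12) fails. Lemma 5 and Theorem 6 apply to it with a larger $C_0$, once the samples from $P_t$ are included in $\mathcal F_{t-1}$. The actual run can be coupled to agree with it except with probability $K(m+1)\delta'$, which can be made smaller than $e^{-L}$ in polynomial time. Theorem 1 therefore holds for the implemented method, with a larger absolute constant. ∎
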